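# Testing experts on a flat wage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Olszewski and Pęski showed that a patient decision maker can extract almost the full surplus from an expert who may be uninformed, by combining a dismissal rule with an arbitrarily small bonus. We determine what is lost without the bonus. We consider any time-invariant decision problem with finitely many states, in which forecasts are costly, sometimes worth their cost, and sometimes useless. If the wage is flat and the expert can be rehired, every menu of contracts falls short of the first best by at least an explicit positive constant for some process. The constant is exact as the discount factor tends to 1, even if the contracts must be almost riskless. Its largest value across decision problems is $(5\sqrt5-11)/2$, or about 9 percent, of the highest possible surplus.

More generally, we find the exact limiting loss when the expert's premium over his outside option is always at least a fraction $\rho$ of its highest level. This loss is of order $\rho^2$. We also show that the bonus cannot be replaced with a reward for calibration, contrary to a literal reading of a conjecture of Olszewski and Pęski.

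## 1. Introduction

An expert who knows nothing about a stochastic process can pass, by forecasting strategically, a broad class of tests designed to pass the truth. (See Foster and Vohra (1998), Sandroni (2003), Olszewski and Sandroni (2008), and Shmaya (2008).) Olszewski and Pęski (2011), henceforth OP, showed that this need not hurt a patient decision maker. She can offer contracts under which an uninformed expert does almost no harm, while an informed expert gives her almost the payoff she would have without incentive problems.

Their contracts have two parts. A test determines whether the expert is retained, and a bonus gives him a small share of the decision maker's payoff. The bonus can be as small as one wishes, which suggests that it only breaks ties and that the test does the real work. OP conjecture that in their first result it could be replaced with other measures of performance, such as calibration. If it could be dropped altogether, the first best would be attainable with the sole instrument of the testing literature, namely the expert's wish to keep his job.

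We show that the bonus is essential, and we compute its value. Suppose that the expert receives a flat wage, however slightly above his outside option, in each period in which he is employed. Compare an expert whose information is mildly useful in every period with one whose information is very useful in a few periods and useless in the others. The decision maker would like to employ the first all the time and the second rarely. But the second can imitate the first by withholding part of what he knows. She must therefore employ one of them too little or the other too much.

This comparison gives a lower bound on the loss which holds for every discount factor, with lotteries, and however the expert breaks ties (Proposition 1). Our main result is that the bound is exact as the discount factor tends to 1 (Proposition 2). The bound uses only processes with independent states, and ignores the uninformed expert. Yet it can be met against all processes at once, by contracts that almost fully protect the decision maker on every path. Both results concern time-invariant decision problems with finitely many states.

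The results extend to wages that are not quite flat. Call the excess of the wage over the outside option the *premium*. If the lowest premium must be at least $\rho$ times the highest, the limiting loss is given by an explicit formula, and is of order $\rho^2$ (Proposition 3). Thus a loss of $\varepsilon$ requires premia that differ by a factor of order $1/\sqrt{\varepsilon}$, and such a factor suffices. The absolute size of the bonus is unimportant, but nearly all of the premium must be variable.

Flat wages also change the role of the forecasting technology. In OP, the obstacle to full-surplus extraction by a patient decision maker is that dismissal may be irreversible. With a flat wage and no discounting, the relevant first best can be approximated when dismissal is irreversible, provided that lotteries are allowed, but not when it is reversible (Proposition 4). Finally, Proposition 5 addresses the conjecture on calibration.

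Besides OP, the closest papers are Deb, Pai, and Said (2018), on screening a forecaster who wants to be hired, and Jain and Perchet (2024), on what an interested forecaster can achieve against a calibration test. We discuss them, and the sources of our techniques, in Section 5.1.

## 2. Model

We use the model of OP with a finite set of states $S$ and a time-invariant decision problem. In period $t=1,2,\dots$, state $s_t$ is drawn from a distribution $p_t\in\Delta S$, which may depend in any way on past states. It is publicly observed at the end of the period. An informed expert (he) knows the process $p=(p_t)$. The decision maker (she) has no prior over processes, and does not know whether the expert is informed.

**Action choice**

Actions belong to a compact metric space, and the utility $u(a,s)$ is continuous in $a$. Write $u(a,q)$ for its expectation under $q\in\Delta S$. If the expert is employed, he delivers a forecast $f_t\in\Delta S$, and the decision maker takes an action $a_t$ that maximizes $u(\cdot,f_t)$, according to a fixed selection. Otherwise she takes a default action, whose utility is $0$ in each state, and he receives his outside option $\overline w$. Let
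$$v(q)=\max_a u(a,q),\qquad z(q)=v(q)-\overline w .$$
Thus $z(q)$ is the net value of a correct forecast $q$. Its positive and negative parts are $z^+$ and $z^-$.

**Assumption 1.** $\;0=\min_q v(q)<\overline w<\max_q v(q)$.

That is, forecasts are costly, some are useless, and some are worth their cost. We maintain this assumption throughout. Let $D=\max_q z(q)$ be the highest possible surplus.

**Contracts**

A contract determines from past history whether the expert is employed in period $t$ ($e_t=1$) or not ($e_t=0$). If he is employed, he receives a wage $w_t$, which may depend on everything observed by the end of the period. A contract is *irreversible* if employment never resumes once it has stopped. Unless we say otherwise, contracts may be reversible.

In period 0 the expert selects a contract from a menu, which always includes the default contract of no employment. Menus may be arbitrarily rich. In particular, the selection may amount to announcing the entire process. We also allow public lotteries, independent of the states, and say when a construction uses them. All rules and strategies are measurable.

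**Payoffs**

The parties have a common discount factor $\delta\le1$. For a bounded sequence $(x_t)$, let
$$\langle x_t\rangle=(1-\delta)\sum_{t\ge1}\delta^{t-1}x_t\ \ \text{ if }\delta<1,\qquad \langle x_t\rangle=\liminf_{n}\frac1n\sum_{t\le n}x_t\ \ \text{ if }\delta=1 .$$
In both cases $\langle\cdot\rangle$ is monotone and superadditive. The payoffs of the decision maker and the expert are
$$U=\langle e_t(u(a_t,s_t)-w_t)\rangle,\qquad W=\overline w+\langle e_t(w_t-\overline w)\rangle .$$

## 3. Problem

Without incentive problems, the decision maker would pay $\overline w$ for a truthful forecast exactly when it is worth that much. Her payoff would be
$$U^*(p)=E^p\langle z^+(p_t)\rangle .$$

A *choice* of the expert consists of a contract and a forecasting strategy. Its *loss* is $U^*(p)-E^pU$. It is *$\lambda$ incentive compatible* if no other choice raises $E^pW$ by more than $\lambda$. A contract is *$\varepsilon$-safe* if $U\ge-\varepsilon$ for all states, forecasts, and outcomes of lotteries.

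As in OP, a menu is *$\varepsilon$ first best* if its contracts are $\varepsilon$-safe and, for some $\lambda>0$, every $\lambda$ incentive compatible choice of every type $p$ has a loss of at most $\varepsilon$. Our lower bound applies to a less demanding notion. A menu is *weakly $\varepsilon$ first best* if, for every $p$ and $\lambda>0$, some $\lambda$ incentive compatible choice has a loss of at most $\varepsilon$. This notion ignores safety and resolves ties in the decision maker's favor.

Let $0<\rho\le1$. A menu is *$\rho$-compressed* if there is a $\pi>0$ such that, under each of its contracts,
$$\overline w+\rho\pi\ \le\ w_t\ \le\ \overline w+\pi\qquad\text{whenever }e_t=1 .$$
The decision maker may choose $\pi$ as small as she likes. For $\rho=1$ the wage is *flat*, and her only instrument is the employment rule. (We exclude $\pi=0$, which would make every choice optimal, including rejection of the menu.)

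A *splitting* of $q\in\Delta S$ is a finitely supported distribution $\mu$ on $\Delta S$ with mean $q$. For $\beta>0$, let
$$m_\beta(q)=\sup_{\mu\text{ a splitting of }q}E_\mu\min\{z^-,\beta\}.$$
This is the concave envelope of $\min\{z^-,\beta\}$. It measures how much wasteful employment can be concealed behind the forecast $q$. Define
$$R(\rho)=\sup_{q:\,z(q)>0}\ \sup_{\beta>0}\ \frac{z(q)\,[\,m_\beta(q)-(1-\rho)\beta\,]}{z(q)+\rho\beta}.\tag{3.1}$$

## 4. Discounting

The first result holds with or without discounting.

**Proposition 1.** *For every $\delta\le1$, if a $\rho$-compressed menu is weakly $\varepsilon$ first best, then $\varepsilon\ge R(\rho)$.*

All proofs are in the appendix. The idea can be seen in a decision problem used by OP. There are two states. A correct guess of the state yields $6$, an incorrect guess yields $-12$, the default is not to guess, and $\overline w=1$. Suppose that the wage is flat.

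One expert knows that the first state has probability $7/9$ in every period. His forecast has a net value of $1$. If he is employed a fraction $x$ of the time, the loss is at least $1-x$.

Another expert knows that the first state is certain in a third of the periods, and has probability $2/3$ in the rest, where his forecast is useless. If the periods of certainty are placed at random, the states have the same distribution as before. So this expert can also secure a fraction $x$ on average, and the loss against him is at least $x-1/3$. One of the two losses is at least $1/3$.

Formula (3.1) optimizes this comparison. No other obstacle survives when the parties are patient.

**Proposition 2.** *For every $\rho\in(0,1]$ and $\varepsilon>0$, there is a $\overline\delta<1$ such that, for every $\delta\in(\overline\delta,1)$, some $\rho$-compressed menu of $\varepsilon$-safe contracts is $R(\rho)+\varepsilon$ first best.*

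*The menu can be chosen to use no lotteries. Alternatively, with lotteries, it can be chosen so that the expert supplies forecasts only in periods in which he is paid, and otherwise communicates only requests to work at one of at most two wages.*

The contracts pay the expert in credits, which he spends on employment when he wishes. At regular reviews, his forecasts are evaluated by finitely many proper scoring rules, and he is credited with the *lowest* of his scores. Truthful forecasting nearly maximizes all the scores at once, and hence also their minimum. Each rule prevents overemployment at one particular value of a marginal credit. Formula (3.1) is exactly the condition under which all these rules can be made generous enough to prevent underemployment. A small additional credit, proportional to the surplus, induces the expert to work in the right periods.

We next describe the size of the loss. Let $G=\max_q v(q)$.

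**Proposition 3.** **(a)** *There is a $c>0$, depending only on $u$ and $\overline w$, such that $c\rho^2\le R(\rho)\le D\rho^2$ for all $\rho\in(0,1]$.*

**(b)** *For flat wages,*
$$R(1)\ \le\ D\max_{0\le\tau\le\sqrt{\overline w/G}}\frac{\tau^2(1-\tau)}{1+\tau}\ \le\ \frac{5\sqrt5-11}{2}\,D .$$
*The first inequality is an equality if $v$ is affine on a segment along which it rises from $0$ to $G$. The second is an equality if $\overline w/G\ge(3-\sqrt5)/2$.*

**(c)** *For a fixed $u$, $R(1)/\overline w\to1$ as $\overline w\to0$.*

In the example, part (b) gives $R(1)=(1-1/\sqrt6)^2\approx0.35$. To interpret part (c), note that employing an honest expert in every period at wage $\overline w$ loses at most $\overline w$. When forecasts are cheap, no flat-wage menu saves more than a vanishing share of this amount in the worst case.

## 5. No discounting

Let $\delta=1$. By Propositions 1 and 3, flat wages cannot approximate $U^*(p)$. (We do not claim that $R(\rho)$ is attained at $\delta=1$.) If contracts must be irreversible, the benchmark computed by OP is instead
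$$U^{*,ir}(p)=E^p\max\{\langle z(p_t)\rangle,0\}.$$
A menu of irreversible contracts is *irreversibly $\varepsilon$ first best* if it is $\varepsilon$ first best relative to this benchmark.

**Proposition 4.** *Suppose that $\delta=1$ and lotteries are allowed. For every $\varepsilon>0$, some flat-wage menu is irreversibly $\varepsilon$ first best.*

The expert names a target that his average surplus must meet, and a higher target slightly raises his chance of being retained. This works because a better informed expert is more worth keeping forever, so efficient employment rises with information. With reversible contracts, a better informed expert may be needed less often.

### 5.1. A comparison with the literature

Chassang (2013) constructs prior-free contracts with limited liability, which rely on performance pay. Deb, Pai, and Said (2018) exclude transfers, but their principal has a prior and makes one hiring decision. Future allocations serve as a currency in Jackson and Sonnenschein (2007), Frankel (2016), and Lipnowski and Ramos (2020), where the distribution of private information is known. Guo and Shmaya (2023) minimize worst-case regret in a static problem in which the agent can conceal projects. Our lower bound has a similar logic, with information in place of projects.

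The imitation in Proposition 1 is a garbling in the sense of Blackwell (1953). Guo and Shmaya (2021) and Jain and Perchet (2024) show that calibration leaves a forecaster free to garble, and study his payoff under a given penalty or test. Here the decision maker optimizes over all employment rules. The use of concave envelopes follows Aumann and Maschler (1995).

In Proposition 2, we take periodic reviews and the small linear reward from OP. The construction of scoring rules from convex functions is classical (Savage (1971)). The device of a threshold proportional to an account balance comes from queueing control (Neely (2010)).

### 5.2. Calibration

The menu in OP's Proposition 1 lets the expert choose a grace period, after which he is retained as long as the average utility from his forecasts exceeds $\overline w$. In their Section 4.2, they conjecture informally that the bonus in this menu could be based on calibration.

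Let $J_t\in[0,1]$ be a function of the history through period $t$. Say that $J$ *accepts the truth* if $e_t(1-J_t)\to0$ almost surely whenever forecasts are truthful, for every process and employment rule. One minus the normalized calibration error of the delivered forecasts, computed with a fixed finite partition of $\Delta S$, has this property (see Dawid (1982)). Write $\mathbf 1_s$ for the point mass at $s$.

**Proposition 5.** *Suppose that $\delta=1$, $\pi>0$, and $J$ accepts the truth.*

**(a)** *OP's menu with wages $w_t=\overline w+\pi J_t$ is not irreversibly $\varepsilon$ first best if*
$$\varepsilon<\sup_{q:\,z(q)>0}\Big(\sum_s q[s]\,v(\mathbf 1_s)-v(q)\Big).$$

**(b)** *Consider any menu with wages $w_t=\overline w+\pi(\rho J_t+(1-\rho)J'_t)$, where $J'_t\in[0,1]$ is an arbitrary measure of performance. If, for every $p$ and $\lambda>0$, some $\lambda$ incentive compatible choice has truthful forecasts and a loss of at most $\varepsilon$ relative to $U^*(p)$, then $\varepsilon\ge R(\rho)$.*

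In the example, the supremum in (a) is $5$, the entire surplus. Part (a) relies on OP's requirement that all optimal choices be good ones, since honesty would serve the expert equally well. Part (b) does not depend on ties. If the reversible first best is to be implemented truthfully, no fixed fraction of the premium can be assigned to calibration.

## 6. Appendix

Fix $M\ge1$ such that $|u(a,s)-\overline w|\le M$ for all $a$ and $s$. Given $\pi$, let $k_t=e_t(w_t-\overline w)/\pi$. Then $W=\overline w+\pi\langle k_t\rangle$, and in a $\rho$-compressed menu $\rho e_t\le k_t\le e_t$.

### 6.1. Proof of Proposition 1

The terms $e_t(u(a_t,s_t)-u(a_t,p_t))$ are bounded martingale differences. They have mean zero, and their averages tend to zero almost surely. Since $k_t\ge0$, every choice satisfies
$$E^pU\le E^p\langle e_tz(p_t)\rangle.\tag{6.1}$$
Fix $\beta>0$. Since $k_t\le e_t$, checking $e_t=0$ and $e_t=1$ separately gives
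$$e_tz(p_t)+\beta k_t+\min\{z^-(p_t),\beta\}\le z^+(p_t)+\beta .$$
By superadditivity and (6.1), the loss of any choice is at least
$$E^p\langle\min\{z^-(p_t),\beta\}\rangle-\beta+\beta E^p\langle k_t\rangle.\tag{6.2}$$

Fix $q$ with $z(q)>0$, a splitting $\mu$ of $q$, and $\lambda>0$. The type with $p_t\equiv q$ has a choice $\sigma$ with a loss of at most $\varepsilon$. By (6.1), this choice satisfies $E^q\langle e_t\rangle\ge1-\varepsilon/z(q)$. Hence
$$E^q\langle k_t\rangle\ge\rho\,(1-\varepsilon/z(q)).\tag{6.3}$$

Each sequence $\mathbf q=(q_1,q_2,\dots)$ in the support of $\mu$ defines a type with $p_t=q_t$ at all histories. Let $\Phi(\mathbf q)$ be his expectation of $\langle k_t\rangle$ if he makes the choice $\sigma$. He has a $\lambda$ incentive compatible choice with a loss of at most $\varepsilon$, and under it the expectation of $\langle k_t\rangle$ is at least $\Phi(\mathbf q)-\lambda/\pi$. So (6.2) gives
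$$\varepsilon\ge\langle\min\{z^-(q_t),\beta\}\rangle-\beta+\beta\,(\Phi(\mathbf q)-\lambda/\pi).$$

Average this inequality over $\mathbf q$, drawing its terms independently from $\mu$. The first term on the right has mean $E_\mu\min\{z^-,\beta\}$, by the strong law if $\delta=1$. Under the mixture, states are i.i.d. with distribution $q$, so the mean of $\Phi$ is the left side of (6.3). Letting $\lambda\to0$ and taking the supremum over $\mu$, we obtain
$$\varepsilon\ge m_\beta(q)-\beta+\rho\beta\,(1-\varepsilon/z(q)).$$
Solving for $\varepsilon$ yields the expression in (3.1). ∎

### 6.2. Proof of Proposition 2

Assume without loss of generality that $\varepsilon\le1$. Let $\eta=\varepsilon/7$, $\pi=\eta$, and $r=R(\rho)+\eta$. Letting $\beta\to0$ in (3.1) shows that $R(\rho)\ge0$, so $r>0$. Define the continuous functions
$$x(q)=\begin{cases}\rho\,(1-r/z(q))&\text{if }z(q)>r,\\0&\text{otherwise,}\end{cases}\qquad V_\gamma(q)=\max\{0,\ z(q)+\rho\gamma,\ z(q)+\gamma\},$$
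where $\gamma\in\mathbb R$. We use two benchmarks: $h_1=z^+-r$ for the loss, and $h_2\equiv-\eta$ for safety.

**Lemma 1.** *Let $h\in\{h_1,h_2\}$.*

**(a)** *If $\gamma\le0$, then $\gamma x(q)\le V_\gamma(q)-h(q)$ for all $q$.*

**(b)** *If $\gamma>0$, there is a finite set $Y\subset\mathbb R^S$ such that, for all $q$,*
$$x(q)\le\max_{y\in Y}\,y\cdot q\le\frac{V_\gamma(q)-h(q)}{\gamma}.$$

*Proof.* (a) For $h_2$, the left side is nonpositive and the right side is positive. For $h_1$, let $b=-\rho\gamma\ge0$. The right side equals $r-\min\{z^+,b\}$, which is nonnegative if $z\le r$. If $z>r$, the claim reads $\min\{z,b\}\le(r/z)z+(1-r/z)b$. This holds because the right side is a weighted average of $z$ and $b$.

(b) Let $F=(V_\gamma-h)/\gamma$. We first show that
$$E_\mu F>x(q)\quad\text{for every splitting }\mu\text{ of }q.\tag{6.4}$$
For $h_2$, the function $F=((z+\gamma)^++\eta)/\gamma$ is convex and positive, and exceeds $1$ where $z>0$. This gives (6.4). For $h_1$, we have $F=1+(r-\min\{z^-,\gamma\})/\gamma$, so
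$$E_\mu F\ge1+(r-m_\gamma(q))/\gamma\ge r/\gamma>0 .$$
This suffices if $z(q)\le r$. If $z(q)>r$, then $r>R(\rho)$ implies
$$r\,(z(q)+\rho\gamma)>z(q)\,[m_\gamma(q)-(1-\rho)\gamma].$$
Dividing by $\gamma z(q)$ gives $1+(r-m_\gamma(q))/\gamma>x(q)$, and (6.4) follows.

The convex hull of the graph of $F$ is compact. Adding the upward vertical ray to it gives a closed convex set, which by (6.4) excludes $(q,x(q))$. A strictly separating hyperplane cannot be vertical, because the set contains $(q,F(q))$. Hence there is a $y\in\mathbb R^S$ with $y\cdot q>x(q)$ and $y\cdot q'\le F(q')$ for all $q'\in\Delta S$. The strict inequality persists in a neighborhood of $q$, and finitely many such neighborhoods cover $\Delta S$. ∎

*The contracts.* Fix an integer $N$ with $\rho\eta N>M$, and let $\theta=1/N$. For each of the $2N$ pairs $j=(\gamma,h)$, with $\gamma\in\{\eta,2\eta,\dots,N\eta\}$ and $h\in\{h_1,h_2\}$, take a set $Y_j$ from Lemma 1. Let $y_j(f)$ maximize $y\cdot f$ over $Y_j$, and let $g_j(q)=y_j(q)\cdot q$. Let $L$ bound the absolute values of the coordinates of all these vectors. None of these objects depends on $\delta$.

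Divide time into reviews of length $T=\lceil(1-\delta)^{-1/2}\rceil$, and write $\mathrm{Av}_n$ for the simple average over the periods of review $n$.

The expert selects a rule that makes a *request* in $\{0,\rho,1\}$ in each period, as a function of past history. Let $\hat k_t$ be the request if it is granted, and $0$ otherwise, and let $\hat e_t$ be the indicator of $\hat k_t>0$. If $\hat e_t=1$, he is employed at the wage $\overline w+\pi\hat k_t$.

He is scored on forecasts $\hat f_t$ with weights $\xi_t$. These are obtained in one of two ways, corresponding to the two versions of the proposition.

- *Without lotteries.* His selection from the menu includes a process $\hat f$, and $\xi_t\equiv1$.
- *With lotteries.* After the request, each period is audited independently with probability $T^{-1/3}$. In an audited period with $\hat e_t=0$, he is employed at the wage $\overline w+\pi$. Here $\hat f_t$ is the forecast he delivers if audited, and $\xi_t$ equals $T^{1/3}$ in audited periods and $0$ in the others.

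Let $Q_n$ be the number $\min_j\mathrm{Av}_n(\xi_t\,y_j(\hat f_t)[s_t])$, truncated to $[0,1]$. Define the surplus, credit, and expenditure in review $n$ by
$$\Pi_n=\mathrm{Av}_n\big(\hat e_t(u(a_t,s_t)-\overline w)\big),\qquad C_n=(1-\theta)Q_n+\theta\,\frac{\Pi_n+M}{2M},\qquad K_n=\mathrm{Av}_n(\hat k_t).$$
Both $C_n$ and $K_n$ lie in $[0,1]$. The expert's balance is given by $B_1=0$ and $B_{n+1}=B_n+C_n-K_n$. Until he is dismissed, his requests in review $n$ are granted if and only if $B_n\ge-N$. Thus $B_n\ge-N-1$ always.

Let $\alpha_t=(1-\delta)\delta^{t-1}$. The expert is dismissed for good as soon as
$$\sum_{i\le t}\alpha_ie_i(u(a_i,s_i)-w_i)<-6\eta .$$
The contracts are therefore $\varepsilon$-safe once $(1-\delta)(M+1)\le\eta$. After dismissal there is no employment, but we continue the accounts formally, with $\hat k_t=0$ and with a fixed forecast in any audit. The default contract is treated as dismissal in period 0.

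*Error terms.* Below, $o(1)$ denotes a term that vanishes as $\delta\to1$, uniformly over processes and choices. Let $\omega_n$ be the sum of $\alpha_t$ over review $n$. The weights $\omega_n$ decrease and sum to 1, and $\omega_1\le T(1-\delta)=o(1)$.

In review $n$, $|\alpha_t-\omega_n/T|\le\alpha_{(n-1)T+1}-\alpha_{nT+1}$. So for any sequence with $|d_t|\le1$ and any $m\le\infty$,
$$\Big|\sum_{t\le mT}\alpha_td_t-\sum_{n\le m}\omega_n\mathrm{Av}_n(d_t)\Big|\le T(1-\delta).\tag{6.5}$$
Summation by parts gives
$$\sum_n\omega_n(C_n-K_n)=\sum_n(\omega_n-\omega_{n+1})B_{n+1}.\tag{6.6}$$
The expected total weight of audited periods is at most $T^{-1/3}=o(1)$. Finally, let
$$\nu_n=\max_j\big|\mathrm{Av}_n\big(\xi_t\,y_j(\hat f_t)[s_t]-y_j(\hat f_t)\cdot p_t\big)\big|,\qquad\nu=\sum_n\omega_n\nu_n .$$
The averaged terms are martingale differences with second moments at most $L^2T^{1/3}$. Hence $E^p\nu\le2NLT^{-1/3}=o(1)$.

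*Step 1: a bound on what any choice gives the expert.* Fix $p$, and let
$$Q_n^*=\min\{1,\ \min_j\mathrm{Av}_n(g_j(p_t))\},\qquad\Gamma=(1-\theta)E^p\sum_n\omega_nQ_n^*+\frac\theta2 .$$
These do not depend on the expert's choice, and $Q_n^*\ge\mathrm{Av}_n(x(p_t))\ge0$ by Lemma 1(b). Since $y_j(\hat f_t)\cdot p_t\le g_j(p_t)$, we have $Q_n\le Q_n^*+\nu_n$. If $\hat f_t=p_t$, then $|Q_n-Q_n^*|\le\nu_n$.

Let $P=E^p\langle e_t(u(a_t,s_t)-\overline w)\rangle$ be the expected surplus of a choice. By (6.5) and the bound on audits,
$$E^p\langle k_t\rangle=E^p\sum_n\omega_nK_n+o(1),\qquad P=E^p\sum_n\omega_n\Pi_n+o(1).$$
The sum in (6.6) is at least $-(N+1)\omega_1$. So every choice satisfies
$$E^p\langle k_t\rangle\le\Gamma+\frac{\theta}{2M}P+o(1).\tag{6.7}$$

*Step 2: a reference choice.* Suppose that the expert is truthful, so that $\hat f_t=f_t=p_t$. In review $n$, let him set $\gamma_n=\eta\lfloor B_n\rfloor$ and request a $k\in\{0,\rho,1\}$ that maximizes $\mathbf 1\{k>0\}z(p_t)+\gamma_nk$. The maximum is $V_{\gamma_n}(p_t)$. We first study this choice with the dismissal rule switched off.

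If $\lfloor B_n\rfloor=N$, all requests equal $1$, so the balance does not rise. If $\lfloor B_n\rfloor=-N$, all requests equal $0$, so it does not fall. The balance moves by at most 1 per review. By induction, $-N\le B_n<N+1$, so all requests are granted and $|\gamma_n|\le\eta N$.

For either benchmark $h$,
$$\gamma_nQ_n^*\le\mathrm{Av}_n\big(V_{\gamma_n}(p_t)-h(p_t)\big).$$
If $\gamma_n>0$, this follows from Lemma 1(b) with $j=(\gamma_n,h)$. If $\gamma_n\le0$, it follows from $Q_n^*\ge\mathrm{Av}_n(x(p_t))$ and Lemma 1(a).

Let $Z_n=\mathrm{Av}_n(\hat e_tz(p_t))$, which equals $\mathrm{Av}_n(V_{\gamma_n}(p_t))-\gamma_nK_n$. Since $|C_n-Q_n^*|\le\theta+\nu_n$ and $\theta=1/N$,
$$Z_n\ge\mathrm{Av}_n(h(p_t))+\gamma_n(C_n-K_n)-\eta-\eta N\nu_n .$$
Moreover,
$$\sum_{n\le m}\lfloor B_n\rfloor(B_{n+1}-B_n)\ \ge\ \tfrac12B_{m+1}^2-\tfrac12\sum_{n\le m}(B_{n+1}-B_n)^2-m\ \ge\ -2m .$$
Thus the sequence $\gamma_n(C_n-K_n)+2\eta$ has nonnegative partial sums. By summation by parts, this remains true after weighting by the decreasing $\omega_n$. Therefore, for all $m\le\infty$,
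$$\sum_{n\le m}\omega_nZ_n\ge\sum_{n\le m}\omega_n\mathrm{Av}_n(h(p_t))-3\eta-\eta N\nu.\tag{6.8}$$

*Step 3: the reference choice rarely leads to dismissal.* Apply (6.8) with $h_2$, use (6.5), and allow for one incomplete review. For every $t$,
$$\sum_{i\le t}\alpha_i\hat e_iz(p_i)\ge-4\eta-\eta N\nu-2MT(1-\delta).$$
The decision maker's realized payoff through period $t$ differs from the left side by three terms. Premia cost at most $\pi=\eta$. Employment due only to audits contributes at most $M$ times the total weight of audited periods, in absolute value. The third term is the martingale $\sum_{i\le t}\alpha_i\hat e_i(u(a_i,s_i)-v(p_i))$. By Doob's inequality, the supremum of its absolute value has expectation at most $2M\sqrt{1-\delta}$.

So her realized payoff stays above $-5\eta-\Xi$ at all times, where $\Xi\ge0$ and $E^p\Xi=o(1)$. By Markov's inequality, it falls below $-6\eta$ with probability $o(1)$. Restoring the dismissal rule thus changes $E^p\langle k_t\rangle$ by $o(1)$.

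*Step 4: conclusion.* For the reference choice without dismissal, the sum in (6.6) is at most $(N+1)\omega_1$. Also, $Q_n\ge Q_n^*-\nu_n$ and $E^p\Pi_n=E^pZ_n$. By (6.8) with $h_1$, (6.5), and Step 3, this choice secures
$$E^p\langle k_t\rangle\ge\Gamma+\frac\theta{2M}\big(U^*(p)-r-3\eta\big)-o(1)$$
in the actual menu. Let $\lambda=\pi\theta\eta/(4M)$. Comparing with (6.7), every $\lambda$ incentive compatible choice has
$$P\ge U^*(p)-r-3\eta-\eta/2-o(1).$$
The decision maker's expected payoff is at least $P-\pi$. For $\delta$ close to 1, the loss is therefore at most $R(\rho)+6\eta$, for every $p$. ∎

### 6.3. Proof of Proposition 3

Every number $z\le D$ satisfies $\min\{z^-,\beta\}\le\beta(D-z)/(D+\beta)$. Since $z(\cdot)$ is convex, $E_\mu z\ge z(q)$ for every splitting $\mu$ of $q$. Hence
$$m_\beta(q)\le\frac{\beta\,(D-z(q))}{D+\beta}.\tag{6.9}$$

(a) Let $y=\beta/(D+\beta)$. By (6.9), the expression in (3.1) is positive only if $y<\rho$, and is then at most
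$$\beta(\rho-y)=Dy\,\frac{\rho-y}{1-y}\le D\rho^2 .$$

For the lower bound, let $q(\tau)$, $\tau\in[0,1]$, run linearly from a minimizer to a maximizer of $v$. Let $\tau_0\in(0,1)$ satisfy $z(q(\tau_0))=0$. Put $d=\rho\tau_0(1-\tau_0)/4$ and $\beta=\overline wd$. Convexity and $z(q(0))=-\overline w$ give
$$z(q(\tau_0-d))\le-\beta,\qquad z(q(\tau_0+d))\ge\beta .$$
Split $q=q(\tau_0+d)$ between $q(\tau_0-d)$ and $q(1)$. The weight on $q(1)$ is $2d/(1-\tau_0+d)\le\rho/2$. Thus $m_\beta(q)\ge(1-\rho/2)\beta$, and
$$R(\rho)\ge\rho\beta/4=\overline w\,\tau_0(1-\tau_0)\rho^2/16 .$$

(b) Since $z^-\le\overline w$, it suffices to consider $\beta\le\overline w$. By (6.9),
$$R(1)\le\sup_{0<\beta\le\overline w}\ \sup_{0<b\le D}\ \frac{\beta}{D+\beta}\cdot\frac{b(D-b)}{b+\beta}.$$
If $v$ is affine on a segment as in the statement, equality holds: split the point of the segment where $z=b$ between the points where $z=-\beta$ and $z=D$.

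The maximum of $b(D-b)/(b+\beta)$ is $(\sqrt{D+\beta}-\sqrt\beta)^2$. Substitute $\tau=\sqrt{\beta/(D+\beta)}$, which ranges over $(0,\sqrt{\overline w/G}\,]$. The objective becomes
$$\beta(1-\tau)^2=D\,\frac{\tau^2(1-\tau)}{1+\tau}.$$
Its logarithmic derivative is $2/\tau-2/(1-\tau^2)$. So it increases up to $\tau^*=(\sqrt5-1)/2$ and then decreases. At $\tau^*$ its value is $D(\tau^*)^5=D(5\sqrt5-11)/2$, and $(\tau^*)^2=(3-\sqrt5)/2$.

(c) We have $R(1)\le\overline w$ because $m_\beta\le\overline w$. Let $q^0$ be the last point of the segment in (a) at which $v=0$. For $\tau\in(0,1)$, let $q=(1-\tau)q^0+\tau q(1)$, so that $v(q)>0$. If $\overline w<v(q)$, taking $\beta=\overline w$ gives
$$R(1)/\overline w\ge(1-\tau)(1-\overline w/v(q)).$$
Let $\overline w\to0$, and then $\tau\to0$. ∎

### 6.4. Proof of Proposition 4

Assume that $\varepsilon\le1$, and let $\pi=\varepsilon/3$ and $\theta=\varepsilon/(3M)$. Define $\psi(b)=1-\theta+\theta b/M$ for $b\in(0,M]$, and $\psi(b)=0$ for $b\le0$.

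The expert selects an integer $n$ and a target $b\in(0,M]$, which may be a function of $s_1,\dots,s_n$. The wage is $\overline w+\pi$. He works for $n$ periods, and a lottery then retains him with probability $\psi(b)$. If retained, he is dismissed after the first period $t\ge n$ in which
$$X_t:=\frac1t\sum_{i\le t}(u(a_i,s_i)-\overline w)<b .$$
The decision maker gets $0$ if he is ever dismissed, and at least $b-\pi$ otherwise. So the contracts are $\varepsilon$-safe.

Fix $p$, and let $Z=\langle z(p_t)\rangle$. Given a choice, let $H$ be the set of state sequences on which the expert is never dismissed if he wins the lottery. For the default contract, let $H$ be empty. His expected premium is $\pi E^p[\psi(b)\mathbf 1_H]$. By the strong law for martingale differences, $b\le Z$ almost surely on $H$.

He can come arbitrarily close to $\pi E^p\psi(Z)$. To see this, fix $\iota\in(0,1)$, and let him forecast truthfully with the target
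$$b_n=\max\{E^p[Z\mid s_1,\dots,s_n]-\iota,\ \iota\}.$$
Almost surely on $\{Z>2\iota\}$, we have $b_n\to Z-\iota$ and $\inf_{t\ge n}X_t\to Z$, where $X_t$ is computed under permanent employment. So $H$ occurs there for all large $n$. Apply Fatou's lemma as $n\to\infty$, and then let $\iota\to0$.

Hence every $\lambda$ incentive compatible choice satisfies $E^p[\psi(Z)-\psi(b)\mathbf 1_H]\le\lambda/\pi$. Considering $H$ and its complement separately, we have almost surely
$$\psi(Z)-\psi(b)\mathbf 1_H\ge\frac\theta M\,(Z^+-b\mathbf 1_H).$$
It follows that
$$E^pU\ge E^p[\psi(b)\,b\,\mathbf 1_H]-\pi\ge E^p[b\mathbf 1_H]-\theta M-\pi\ge U^{*,ir}(p)-\frac{M\lambda}{\theta\pi}-\frac{2\varepsilon}3 .$$
Take $\lambda=\theta\pi\varepsilon/(3M)$. ∎

### 6.5. Proof of Proposition 5

(a) Fix $q$ with $z(q)>0$. Suppose that states are i.i.d. with distribution $q$, and that the expert is always employed and always forecasts $q$. Then, almost surely, the frequencies of states converge to $q$ and $J_t\to1$. Fix one sequence of states with both properties, and consider the type who knows that this sequence will occur.

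If he always forecasts $q$, the average utility converges to $v(q)>\overline w$. With a long enough grace period he is never dismissed and obtains $\overline w+\pi$, the highest feasible payoff. This choice is therefore optimal. It gives the decision maker $v(q)-\overline w-\pi$, whereas $U^{*,ir}=\sum_sq[s]v(\mathbf 1_s)-\overline w$.

(b) Here $0\le k_t\le e_t$, so (6.1) and (6.2) hold. The proof of Proposition 1 used $k_t\ge\rho e_t$ only to derive (6.3) for the choice $\sigma$. We may now take $\sigma$ to be truthful. Then $k_t\ge\rho e_t-\rho e_t(1-J_t)$ implies $\langle k_t\rangle\ge\rho\langle e_t\rangle$ almost surely. So (6.3) holds, and the rest of that proof applies unchanged. ∎
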